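# On the Exact Price of Selecting a Hypothesis from an On-line Run

Claude

*Autonomous unpublished manuscript*

## Abstract

An on-line algorithm with losses in $[0,1]$ is run on $t$ i.i.d. examples and incurs cumulative loss $M$. We show how to select one of its hypotheses whose risk, with probability $1-\delta$, is at most $M/t+\sqrt{5\ln(1/\delta)/(2t)}$ plus a lower-order term. We also prove that no selection rule has a smaller constant. Selection therefore needs asymptotically five times as many examples as averaging under a convex loss. The result extends, again with the optimal constant, to runs with small cumulative loss.

## 1 Introduction

When the loss is convex, an on-line run is turned into a batch predictor by averaging its hypotheses. By the Hoeffding–Azuma inequality for increments of range one, the average has risk at most $M/t+\sqrt{\ln(1/\delta)/(2t)}$ with probability $1-\delta$. For nonconvex losses, such as the 0-1 loss, averaging gives no such guarantee, and one selects a single hypothesis instead. This paper determines what selection costs.

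Littlestone [11] made the selection on a separate validation set. Cesa-Bianchi, Conconi and Gentile [4, Theorem 3] tested each hypothesis on the examples that follow it, and obtained the risk bound

$$\frac Mt+5\sqrt{\frac1t\ln\frac{2(t+1)}\delta}. \tag{1}$$

Cesa-Bianchi and Gentile [5] refined this, for fixed $\delta$, to

$$\frac Mt+O\left(\frac{\sqrt{M\ln t}+\ln^2t}{t}\right), \tag{2}$$

which is the strongest published bound we know for arbitrary algorithms and bounded losses. Related work bounds the total risk of the run [14], obtains fast rates for averages under strongly convex or exp-concave losses [9, 8], or improves in expectation on a uniformly drawn hypothesis [1].

Let $\Delta^*(t,\delta)$ be the infimum of all $\Delta$ such that every on-line algorithm with losses in $[0,1]$ admits a selection rule whose risk, under every distribution, is at most $M/t+\Delta$ with probability $1-\delta$. Our main result is that

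$$\Delta^*(t,\delta)=(1+o(1))\sqrt{\frac{5}{2t}\ln\frac1\delta}\qquad\text{whenever }\delta\to0\text{ and }\ln\frac1\delta=o(t). \tag{3}$$

The upper bound (Theorem 2) is explicit, and it improves (1) whenever (1) is below one. Theorem 5 replaces $5/2$ by $10m(1-m)$ when $m=M/t\le1/2$, and removes both logarithmic factors from (2). Theorem 7 shows that both constants are optimal, already for binary classification. Our rules are randomized, but Theorem 8 shows that a deterministic rule also attains (3).

The proofs in [4, 5] pay separately for two errors: the fluctuation of $M$, and the error in testing the selected hypothesis. In units of $\sqrt{\ln(1/\delta)/(2t)}$ their natural sizes are $1$ and $\int_0^1x^{-1/2}dx=2$. We add to all the tests a common control variate, namely the difference between $M$ and the sum of the test errors. However the hypotheses are correlated, the two errors then combine at worst as $\sqrt{1^2+2^2}$.

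## 2 Preliminaries and notation

The examples $Z_j=(X_j,Y_j)$, $j=1,\dots,t$, are i.i.d., and $\mathcal F_j$ is the $\sigma$-algebra generated by $Z^j=(Z_1,\dots,Z_j)$. The loss $\ell$ takes values in $[0,1]$, and $\mathrm{er}(h)=\mathbb E\,\ell(h(X),Y)$. An on-line algorithm produces hypotheses $H_0,\dots,H_t$, where $H_j$ depends only on $Z^j$. For $1\le i\le t$ and $z=(x,y)$, put

$$f_i(z)=\ell(H_{i-1}(x),y),\qquad r_i=\mathrm{er}(H_{i-1}),\qquad n_i=t-i+1 .$$

Thus $n_i$ counts the examples that $H_{i-1}$ has not seen. We write $M=\sum_if_i(Z_i)$, $m=M/t$ and $L=\ln(1/\delta)$, where $0<\delta<1$.

A *selector* returns one hypothesis $\widehat H$ among $H_0,\dots,H_t$. It may use the sample, the algorithm, the loss, $\delta$ and private randomness, but not the distribution.

A *score* is a family of nonnegative statistics $W_i(b)$, for $1\le i\le t$ and $b\in[0,1]$, that are nondecreasing in $b$ and satisfy, under every distribution,

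$$\mathbb E\sum_iW_i(r_i)\le1 .$$

We set $W(b)=\sum_iW_i(b)$. A combination of scores with fixed nonnegative weights of total at most one is again a score. The next lemma turns scores into selectors. It is a version of the single-draw arguments of Blanchard and Fleuret [2] and Catoni [3].

**Lemma 1** *Given a score, let $B\ge0$ be a statistic such that $W(B)\ge1/\delta$ whenever $B<1$. Draw $I=i$ with probability $p_i=W_i(B)/W(B)$, or uniformly if $B\ge1$. Then $\widehat H=H_{I-1}$ satisfies $\mathbb P(\mathrm{er}(\widehat H)>B)\le\delta$.*

*Proof.* If $r_i>B$, then $B<1$ and $p_i\le\delta W_i(B)\le\delta W_i(r_i)$. Hence $\mathbb E\sum_ip_i\mathbf 1\{r_i>B\}\le\delta$. $\square$

## 3 Selection with a control variate

Our scores are built from an integer $1\le k\le t$, a number $\kappa>0$, numbers $\theta_i>0$, and *gains* $g_i$, which are fixed affine functions of $f_i$. Only the indices $i\le k$ are candidates, and $W_i=0$ for $i>k$. For $i\le k$ put

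$$S=\sum_{l\le k}\frac1{\sqrt{n_l}}\le2\sqrt t,\qquad \pi_i=\frac1{S\sqrt{n_i}},\qquad a_i=\frac{\kappa S}{\sqrt{n_i}} .$$

Then $\sum_i\pi_i=1$ and $\pi_ia_i=\kappa/n_i$. For a given trial $j\le t$, let $\sum'$ denote summation over the indices up to $\min(j,k)$. The *bet* of candidate $i$ in trial $j$ is the function

$$w_{ij}=u_j-{\sum_l}'\frac{\kappa}{n_l}\,g_l+\theta_ig_i\mathbf 1\{i\le j\},\qquad\text{where } u_j=\kappa g_j\mathbf 1\{j\le k\}. \tag{4}$$

The last term tests $H_{i-1}$ on the examples it has not seen. The first two terms form the control variate.

In this section we take

$$k=t-\lfloor L\rfloor,\qquad \kappa=\sqrt{\frac{2L}{5t}},\qquad g_i=1-2f_i,\qquad\theta_i=a_i .$$

With $\xi_{ij}=\kappa(1+\ln(t/n_j))+a_i\mathbf 1\{i\le j\}$, define

$$W_i(b)=\pi_i\exp\left(n_ia_i(2b-1)+\sum_{j=1}^t\Big(w_{ij}(Z_j)-\tfrac12w_{ij}(Z_j)^2-\tfrac13\xi_{ij}^3\Big)\right). \tag{5}$$

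Like the rule of [4], this takes $O(t^2)$ loss evaluations.

**Theorem 2** *Let $L<t$ and*

$$B=\frac Mt+\sqrt{\frac{5L}{2t}}+\frac Lt\left(7+2\ln\frac tL\right).$$

*For every on-line algorithm and every distribution, the hypothesis drawn from (5) as in Lemma 1 satisfies $\mathbb P(\mathrm{er}(\widehat H)>B)\le\delta$.*

If (1) is below one, then $L/t<1/25$, and so $B\le M/t+4.3\sqrt{L/t}$, which is smaller than (1).

We need two lemmas. The first holds for all choices of the parameters in (4).

**Lemma 3** *Let $\bar g_i$ be the mean of the function $g_i$ under the data distribution, and let $\bar w_j=\sum_i\pi_iw_{ij}$. Then:*

*(i) $\sum_j\mathbb E[w_{ij}(Z_j)\mid\mathcal F_{j-1}]=n_i\theta_i\bar g_i$.*

*(ii) Pointwise, $\bar w_j=u_j-\sum'_i\pi_i(a_i-\theta_i)g_i$ and $\sum_i\pi_iw_{ij}^2\le\bar w_j^2+\sum'_i\pi_i\theta_i^2g_i^2$.*

*(iii) $\sum_i\pi_in_ia_i=\kappa k$ and $\sum_j\sum'_i\pi_ia_i^2=\sum_i\pi_in_ia_i^2=\kappa^2S^2\le4\kappa^2t$.*

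*Proof.* Each $g_l$ with $l\le k$ occurs in the middle term of (4) in exactly $n_l$ trials, and these occurrences cancel $u_l$. Hence $\sum_jw_{ij}=n_i\theta_ig_i$ as functions. The function $w_{ij}$ is determined by $Z^{j-1}$, so the conditional expectation in (i) is its mean under the data distribution. This proves (i).

The formula for $\bar w_j$ follows from $\pi_la_l=\kappa/n_l$. Only the last term of (4) depends on $i$. The variance of $w_{ij}$ under $\pi$ is therefore at most the second moment of that term, which proves (ii). Part (iii) follows by substitution. $\square$

**Lemma 4** *The family (5) is a score.*

*Proof.* For all real $x$,

$$e^{x-x^2/2}\le1+x+|x|^3/3 .$$

For $x\ge0$ this follows from $\ln(1+x)\ge x-x^2/2$. For $x=-y<0$, it follows because $\varphi(y)=e^{-y-y^2/2}$ has $\varphi(0)=1$, $\varphi'(0)=-1$ and $\varphi''(y)=y(2+y)\varphi(y)\le2y$.

In the first two terms of (4), the coefficient of $g_j$ lies in $[0,\kappa]$. The other coefficients have total magnitude at most $\kappa\sum_{l<j}1/n_l\le\kappa\ln(t/n_j)$. Thus $|w_{ij}|\le\xi_{ij}$, and

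$$\mathbb E\big[e^{w_{ij}(Z_j)-w_{ij}(Z_j)^2/2}\mid\mathcal F_{j-1}\big]\le\exp\big(\mathbb E[w_{ij}(Z_j)\mid\mathcal F_{j-1}]+\xi_{ij}^3/3\big).$$

Successive conditioning and Lemma 3(i), with $\bar g_i=1-2r_i$, give $\mathbb E\,W_i(r_i)\le\pi_i$. $\square$

*Proof (of Theorem 2).* It suffices to show that $\ln W(B)\ge L$ on every sample with $B<1$. We apply Jensen's inequality with weights $\pi_i$ to (5) and bound the resulting terms in turn.

By Lemma 3, $\bar w_j=u_j$. The linear terms therefore contribute

$$\kappa k(2B-1)+\kappa\sum_{j\le k}g_j(Z_j)\ge2\kappa(kB-M)\ge2\kappa(tB-L-M).$$

By the same lemma,

$$\frac12\sum_{i,j}\pi_iw_{ij}(Z_j)^2\le\frac12(\kappa^2t+4\kappa^2t)=L .$$

For the cubic terms we use

$$\sum_j\Big(1+\ln\frac t{n_j}\Big)^3\le t\int_0^1\Big(1+\ln\frac1x\Big)^3dx=16t$$

and

$$\sum_i\pi_in_ia_i^3=\kappa^3S^2\sum_{n=\lfloor L\rfloor+1}^t\frac1n\le4\kappa^3t\Big(1+\ln\frac tL\Big).$$

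Since $(x+y)^3\le4(x^3+y^3)$ for $x,y\ge0$, these give

$$\frac13\sum_{i,j}\pi_i\xi_{ij}^3\le\frac{16}3\kappa^3t\Big(5+\ln\frac tL\Big)=\frac{32}{15}\kappa L\Big(5+\ln\frac tL\Big).$$

Finally, $2\kappa t\sqrt{5L/(2t)}=2L$. Therefore

$$\ln W(B)\ge2L+\kappa L\Big(12+4\ln\frac tL\Big)-L-\frac{32}{15}\kappa L\Big(5+\ln\frac tL\Big)\ge L. \qquad\square$$

## 4 Selection for small cumulative losses

Let $V(x)=x(1-x)$ for $0\le x\le1/2$, and $V(x)=1/4$ for $x>1/2$. The next selector adapts to the variance $V(m)$. It needs no advance knowledge of $m$, and pays no iterated logarithm for adapting.

**Theorem 5** *For every $\eta>0$ there is a constant $C=C(\eta)$ with the following property. For all $t$, all $\delta$ and every on-line algorithm, some selector satisfies, under every distribution,*

$$\mathbb P\left(\mathrm{er}(\widehat H)>m+(1+\eta)\sqrt{\frac{10\,V(m)}t\ln\frac C\delta}+\frac Ct\ln\frac C\delta\right)\le\delta .$$

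We first construct scores tuned to a given level $c$. They have the product form used in testing by betting [13].

**Lemma 6** *Let $0<\varepsilon\le1/11$, $\beta=1+3\varepsilon$ and $\Lambda>0$.*

*(a) There is a score such that $W(b)\ge e^\Lambda$ whenever $tb\ge2M+8\Lambda/\varepsilon$.*

*(b) For each $c\in(0,1/2]$ there is a score such that $W(b)\ge e^\Lambda$ whenever*

$$\min(b,1/2)\le c\qquad\text{and}\qquad tb\ge M+\sqrt{10\beta c(1-c)t\Lambda}+7\Lambda/\varepsilon^2 .$$

*Proof.* Fix $c\in[0,1/2]$ and $\kappa>0$, and put $v=c(1-c)$ and $\sigma=1-2c$. Use (4) with

$$k=t-\lfloor4\kappa^2t/\varepsilon^2\rfloor,\qquad g_i=c-f_i,\qquad\theta_i=a_i-\beta\sigma a_i^2/2 .$$

If $k\le0$, take the zero score. Otherwise $\kappa\le\varepsilon/2$, and $0<\theta_i\le a_i\le\varepsilon$ because $n_i>4\kappa^2t/\varepsilon^2$ for $i\le k$. Since $g_i\in[c-1,c]$,

$$g_i^2+\sigma g_i\le v\qquad\text{and}\qquad w_{ij}\ge-\kappa-\varepsilon c-\varepsilon(1-c)\ge-3\varepsilon/2. \tag{6}$$

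Define

$$W_i(b)=\pi_ie^{n_i\theta_i(b-c)}\prod_{j=1}^t\big(1+w_{ij}(Z_j)\big).$$

This is a score, by successive conditioning, the inequality $1+x\le e^x$, and Lemma 3(i).

Fix $j$ and let $G=\sum'_i\pi_ia_i^2g_i^2$. By Lemma 3(ii), $\bar w_j=u_j-d$, where $d=\frac{\beta\sigma}2\sum'_i\pi_ia_i^2g_i$. The Cauchy–Schwarz inequality gives $d^2\le\varepsilon^2G$. Hence

$$\sum_i\pi_iw_{ij}^2\le(1+\varepsilon)u_j^2+(1+1/\varepsilon)d^2+G\le(1+\varepsilon+\varepsilon^2)(u_j^2+G).$$

We have $\ln(1+x)\ge x-x^2/(2-3\varepsilon)$ for $x\ge-3\varepsilon/2$. Also $(1+\varepsilon+\varepsilon^2)/(2-3\varepsilon)\le\beta/2$ for $\varepsilon\le1/11$. Using (6), we get

$$\sum_i\pi_i\ln(1+w_{ij})\ge u_j-d-\frac\beta2(u_j^2+G)\ge u_j-\frac\beta2u_j^2-\frac{\beta v}2{\sum_i}'\pi_ia_i^2 .$$

For $j\le k$, (6) also gives $u_j-\beta u_j^2/2\ge\kappa'g_j-\beta\kappa^2v/2$, where $\kappa'=\kappa+\beta\sigma\kappa^2/2$. Let $\lambda=\sum_i\pi_in_i\theta_i$. Evaluating at $Z_j$, summing over $j$, and using Jensen's inequality and Lemma 3(iii), we obtain

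$$\ln W(b)\ge\lambda(b-c)+\kappa'(kc-M)-\tfrac52\beta\kappa^2tv .$$

Now $\kappa'k-\lambda=\beta\sigma\kappa^2(k+S^2)/2$ lies in $[0,\frac52\beta\sigma\kappa^2t]$. Consequently, whenever $kb\ge M$,

$$\ln W(b)\ge\kappa(kb-M)-\tfrac52\beta\kappa^2t\big(v+\sigma(b-c)_+\big). \tag{7}$$

For (a), take $c=0$ and $\kappa=\varepsilon/4$. Then $k\ge3t/4$ and $\frac52\beta\kappa\le\frac14$, so (7) gives $\ln W(b)\ge\kappa(tb/2-M)\ge\Lambda$.

For (b), take $\kappa=\sqrt{2\Lambda/(5\beta vt)}$. The condition $\min(b,1/2)\le c$ implies $\sigma(b-c)_+=0$ and $b\le4v$. Hence $(t-k)b\le7\Lambda/\varepsilon^2$, and so $kb-M\ge\sqrt{10\beta vt\Lambda}$. In particular $k\ge1$, and (7) gives $\ln W(b)\ge2\Lambda-\Lambda$. $\square$

*Proof (of Theorem 5).* We cut the run into geometrically growing windows, and tune each window using the loss incurred before it. The constants $\varepsilon\le1/11$ and $C\ge e$ are chosen below. Put $\Lambda=\ln(C/\delta)\ge1$, and let $B$ be the bound in the theorem.

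*The score.* Let $t_s=\lfloor\varepsilon^{2s}t\rfloor$ and $\Lambda_s=(s+1)\Lambda$. For each $s\ge0$ with $t_{s+1}\ge1$, window $s$ consists of the trials in $(t_{s+1},t_s]$. Let $M_s$ be the loss in this window and $N_s$ the loss before it. Set

$$U_s=\frac{2N_s+8\Lambda_s/\varepsilon}{t_{s+1}},\qquad R_s=16(s+1)\varepsilon^{-2s-3},\qquad J_s=\lceil\log_{1+\varepsilon}R_s\rceil .$$

We attach to $s$ the following $J_s+2$ scores, all with parameter $\Lambda_s$ and extended by zero outside their trials:

- the score of Lemma 6(a) for the first $t_{s+1}$ trials;
- the scores of Lemma 6(b) for window $s$, with $c=\min\{1/2,\,U_s(1+\varepsilon)^{-l}\}$ for $l=0,\dots,J_s$.

The latter are scores because $U_s$ is known before the window begins, so Lemma 6 applies conditionally on $\mathcal F_{t_{s+1}}$.

Give each score attached to $s$ the weight $e^{-s\Lambda}/C$. The total weight is at most $C^{-1}\sum_se^{-s}(J_s+2)$, which is at most one once $C$ is large in terms of $\varepsilon$. The weighted sum $W$ is then a score. Suppose that $B<1$ and $W(B)<1/\delta$ on some sample. By Lemma 1, it suffices to derive a contradiction.

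*One window.* Every score attached to $s$ is less than $e^{\Lambda_s}$ at $B$, so Lemma 6(a) gives $B<U_s$. On the other hand, $tB\ge M+\Lambda$ and $t_{s+1}\ge\varepsilon^{2s+2}t/2$ give $U_s\le R_sB$. One of the chosen values of $c$ therefore satisfies $c\ge\min(B,1/2)$ and $c(1-c)\le(1+\varepsilon)V(B)$. By Lemma 6(b),

$$(t_s-t_{s+1})B<M_s+\varepsilon^s(s+1)\sqrt{10\beta(1+\varepsilon)V(B)t\Lambda}+7(s+1)\Lambda/\varepsilon^2. \tag{8}$$

*Summing the windows.* Let $y=tB/\Lambda\in[1,t]$, and let $s^*$ be the least $s\ge0$ with $\varepsilon^{2s+2}y\le1$. Then $t_{s+1}\ge1$ for all $s<s^*$. Moreover $s^*\le\ln y$ and $t_{s^*}B\le\Lambda/\varepsilon^2$. Summing (8) over $s<s^*$ gives

$$tB\le M+\frac{\sqrt{\beta(1+\varepsilon)}}{(1-\varepsilon)^2}\sqrt{10V(B)t\Lambda}+\frac\Lambda{\varepsilon^2}(1+7\ln^2y).$$

Below, $C_1$ and $C_2$ depend only on $\varepsilon$. We have $\varepsilon^{-2}(1+7\ln^2y)\le\varepsilon\sqrt y+C_1$. Also $\Lambda\sqrt y\le\sqrt{10V(B)t\Lambda}$, since $B\le4V(B)$. With $A=\varepsilon+\sqrt{\beta(1+\varepsilon)}/(1-\varepsilon)^2$, it follows that

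$$B-m\le A\sqrt{10V(B)\Lambda/t}+C_1\Lambda/t .$$

Next we use $V(B)\le V(m)+(B-m)$ and

$$A\sqrt{10(B-m)\Lambda/t}\le\varepsilon(B-m)+\frac{5A^2\Lambda}{2\varepsilon t}.$$

These yield

$$B-m\le\frac A{1-\varepsilon}\sqrt{10V(m)\Lambda/t}+C_2\Lambda/t .$$

Choose $\varepsilon$ so that $A/(1-\varepsilon)\le1+\eta$, and then choose $C>C_2$. The last inequality then contradicts the definition of $B$. $\square$

## 5 A matching lower bound

**Theorem 7** *Let $\mu=\mu_t\in(0,1/2]$ and $\delta=\delta_t$ satisfy $L\to\infty$ and $L=o(t\mu)$. Fix $\eta\in(0,1)$. For all large $t$ there is an on-line algorithm for binary classification with the 0-1 loss such that every selector satisfies, under some distribution,*

$$\mathbb P\left(\frac Mt\le\mu\ \text{ and }\ \mathrm{er}(\widehat H)>\mu+(1-\eta)\sqrt{\frac{10\mu(1-\mu)L}t}\right)>\delta .$$

Taking $\mu=1/2$ and combining with Theorem 2 proves (3). General $\mu$ shows that the factor $10V(m)$ in Theorem 5 is optimal at every level up to $1/2$. The theorem concerns rules that return a hypothesis of the run, and it does not determine the best constant for fixed $\delta$.

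In the proof, the algorithm overfits, so that past examples reveal nothing about the risk of its hypotheses. We then use a change of measure in the manner of Lai and Robbins [10].

*Proof.* Fix an integer $K$ with $\alpha=K^{-1/2}\le\eta/2$. Let $v=\mu(1-\mu)$ and

$$\Delta=(1-\alpha)\sqrt{\frac{2vL}{5t}},\qquad\rho=\mu+5(1-\alpha)\Delta=\mu+(1-\alpha)^2\sqrt{\frac{10vL}t}.$$

Thus $\rho$ exceeds the risk threshold in the theorem. For $k=1,\dots,K$ put

$$s_k=\lceil(k-1)t/K\rceil,\qquad\tau_k=\frac{K-k+1}K,\qquad\rho_k=\rho-\frac{2\Delta}{\sqrt{\tau_k}} .$$

Block $k$ consists of the trials in $(s_k,s_{k+1}]$, where $s_{K+1}=t$. Since $\Delta=o(\mu)$, all Bernoulli parameters below equal $\mu(1+o(1))$.

*The algorithm.* An instance is an array of bits $x=(x_{k,n})$, with $k\le K$ and $n\ge1$. The label is always $0$, and $h_{k,n}(x)=x_{k,n}$. Throughout block $k$ the algorithm uses $h_{k,N_k}$, where $N_k$ is the least $n$ such that $h_{k,n}$ makes no mistake on the first $s_k$ examples. If there is no such $n$, which has probability zero below, let $N_k=1$. Finally, $H_t=H_{t-1}$.

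*The distribution.* The bits $x_{k,n}$ are independent with means $\nu_{k,n}$. We draw these means independently from $\{\rho_k,\rho\}$, giving the value $\nu$ probability proportional to $(1-\nu)^{-s_k}$. It suffices to prove the claim on average over this prior.

Let $\Omega$ be the array whose row $k$ lists the losses of $h_{k,N_k}$ in the trials $j>s_k$. Call an entry *played* if its trial lies in block $k$. Then $M$ is the sum of the played entries.

Condition on all of the sample except $\Omega$. This determines every $N_k$. By Bayes' rule, the means $\nu_{k,N_k}$ are then independent and uniform on $\{\rho_k,\rho\}$. Given these means, $\Omega$ has independent Bernoulli entries. So the rest of the sample is independent of $\Omega$ and these means, and we may treat it as part of the selector's private randomness.

With probability $2^{-K}$, row $k$ has mean $\rho$ and every other row $l$ has mean $\rho_l$. Let $P_k$ be the law of $\Omega$ and the private randomness in this case.

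*The change of measure.* Let $Q$ be the law with the same private randomness under which the entries of $\Omega$ are independent, with mean $\rho_l-\Delta$ at the played entries of each row $l$ and mean $\rho_l$ at its other entries. Since $K^{-1}\sum_l\tau_l^{-1/2}\ge2-2\alpha$,

$$\mathbb E_Q[M/t]\le\rho-(5-4\alpha-o(1))\Delta=\mu-(\alpha-o(1))\Delta .$$

The variance of $M/t$ is $O(\mu/t)=O(\Delta^2/L)$, so $Q(M/t\le\mu)\to1$. Hence there is a $k$ for which the event

$$F=\{M/t\le\mu\text{ and }\widehat H=h_{k,N_k}\}$$

has $Q(F)\ge1/K-o(1)$.

In passing from $P_k$ to $Q$, the means of the $t$ played entries drop by $\Delta$. In addition, the means of the at most $\tau_kt$ entries of row $k$ drop by $2\Delta/\sqrt{\tau_k}$. At most $t/K+1$ entries undergo both changes. The squared changes therefore sum to at most

$$t\Delta^2+4t\Delta^2+\Big(\frac tK+1\Big)\frac{4\Delta^2}{\sqrt{\tau_k}}\le(5+4\alpha+o(1))\,t\Delta^2 .$$

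By Taylor's formula, an entry whose mean changes by $d$ contributes $(1+o(1))d^2/(2v)$ to the $Q$-mean of $\ln(dQ/dP_k)$, and $O(d^2/v)$ to its variance. For large $t$, the mean is thus at most

$$(1+4\alpha/5+o(1))(1-\alpha)^2L\le(1-\alpha)L,$$

and the variance is $O(L)$. By Chebyshev's inequality, $\ln(dQ/dP_k)\le(1-\alpha/2)L$ with $Q$-probability $1-o(1)$.

The prior-averaged probability that $M/t\le\mu$ and $\mathrm{er}(\widehat H)=\rho$ is therefore at least

$$2^{-K}P_k(F)\ge2^{-K}\big(1/K-o(1)\big)e^{-(1-\alpha/2)L}.$$

This exceeds $e^{-L}$ for large $t$. All the estimates are uniform over selectors. $\square$

## 6 Deterministic selection

The rules of [4, 5] are deterministic. Asymptotically, randomness is not needed for the optimal constant either.

**Theorem 8** *Let $\delta=\delta_t$ satisfy $L=o(t)$. For all large $t$, every on-line algorithm admits a deterministic selector with*

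$$\mathbb P\left(\mathrm{er}(\widehat H)>\frac Mt+(1+o(1))\sqrt{\frac5{2t}\ln\frac4\delta}\right)\le\delta,$$

*where the $o(1)$ term is uniform over algorithms and distributions.*

We use the Bernstein–Freedman inequality [6]: a martingale started at zero, with increments bounded by one, is at least $x$ while its total conditional variance is at most $w$ with probability at most $\exp(-x^2/(2w+2x/3))$.

*Proof.* Suppose first that $L\ge\ln^2t$. Apply Theorem 2 with $\delta/t$, and return an index maximizing $p_i$. This index has $p_i\ge1/t$, so the failure probability is at most $\delta$. Since $\ln(t/\delta)=(1+o(1))L$, the claim follows.

Now let $L<\ln^2t$. Put $N=\lceil t^{1/4}\rceil$, $t'=t-2N$ and $d=\lceil\log_2t\rceil$. Apply Theorem 2 with $\delta/4$ to the first $t'$ trials, obtaining probabilities $p_i$. The average loss in those trials is at most $m+2N/t$, so the resulting bound has the required form. Since $\sum_i\lfloor2^{d+1}p_i\rfloor\ge2^d$, we can assign the strings of $d$ bits to indices so that index $i$ receives at most $2^{d+1}p_i$ strings.

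Group the last $2N$ examples into pairs, and let $\Phi(z)=(f_i(z))_{i\le t'}$. As in von Neumann's procedure [12], a pair with distinct values of $\Phi$ yields one bit by lexicographic comparison. Given $Z^{t'}$ and the set of such pairs, these bits are independent and fair. If there are at least $d$ bits, return the index assigned to the first $d$. This case contributes at most $\delta/2$ to the failure probability.

Otherwise, return an index $i\le t'$ minimizing the penalized estimate

$$\frac1{n_i}\sum_{j\ge i}f_i(Z_j)+e_i,\qquad e_i=\frac{t^{-1/32}}{\sqrt{n_i}}\le t^{-1/8}.$$

Let $q$ be the probability, given $Z^{t'}$, that a pair yields a bit. By the Chernoff bound, the probability that $q>t^{-1/8}$ and fewer than $d$ bits appear is at most $\exp(-t^{1/8}/8)$.

If $q\le t^{-1/8}$, then every $f_i$ with $i\le t'$ has variance at most $t^{-1/8}$. We apply the Bernstein–Freedman inequality to both tails of each test average, and to the cumulative loss. Outside an event of probability $(2t+1)\exp(-t^{1/16}/3)$, the condition $q\le t^{-1/8}$ then implies that each test average is within $e_i$ of $r_i$, and that $\sum_{i\le t'}(r_i-f_i(Z_i))\le t^{15/32}$. In that case the selected hypothesis has risk at most

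$$\frac1{t'}\sum_{i\le t'}(r_i+2e_i)\le m+O(t^{-17/32}).$$

Since $\delta>\exp(-\ln^2t)$, the two exceptional probabilities total at most $\delta/2$ for large $t$. $\square$

## 7 Applications

The bound of Theorem 5 is increasing in $M$, so any pathwise loss bound can be substituted into it. We do this for the two algorithms treated in [4], writing $\Lambda=\ln(C/\delta)$.

Consider the $p$-norm Perceptron with $p\ge2$, on instances with $\|\boldsymbol x\|_p\le1$. Its mistake bound [7], in the form used in [4], is

$$M\le\overline M=D_\gamma+\frac{p-1}{\gamma^2}+\frac1\gamma\sqrt{(p-1)D_\gamma},\qquad D_\gamma=\sum_i\max\{0,1-y_i\,\boldsymbol u\cdot\boldsymbol x_i/\gamma\},$$

for every $\gamma>0$ and every $\boldsymbol u$ with $\|\boldsymbol u\|_{p/(p-1)}\le1$. With probability $1-\delta$, simultaneously for all such $\gamma$ and $\boldsymbol u$,

$$\mathrm{er}(\widehat H)\le\frac{\overline M+(1+\eta)\sqrt{10\,\overline M\Lambda}+C\Lambda}t .$$

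On data separable with margin $\gamma$, this is $O\big(((p-1)/\gamma^2+\Lambda)/t\big)$. The corresponding bound in [4] retains a term of order $\sqrt{\ln(t/\delta)/t}$, and (2) retains a term of order $(\ln^2t)/t$.

For ridge regression with labels and clipped predictions in $[-Y,Y]$, the loss $\frac12(y-\hat y)^2$ lies in $[0,2Y^2]$. After rescaling, Theorem 5 gives, with probability $1-\delta$,

$$\mathrm{er}(\widehat H)\le\frac{M+(1+\eta)Y\sqrt{20M\Lambda}+2CY^2\Lambda}t .$$

The Gram-matrix bound on $M$ used in [4] can be inserted here. The guarantee then holds for a single clipped linear predictor, whereas the one in [4] is for an average of $t$ such predictors.
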